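# Exact Limits of Symmetrization for the Independent Metropolis-Hastings Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Atchadé and Perron (2005) proposed to average the Independent Metropolis-Hastings estimator over reorderings of its n proposal-uniform pairs. Having no way to handle all n! orders, they used the n cyclic shifts. We show that the average over all orders can be computed exactly in O(n log n) operations. For a chain started in stationarity, and for every n, we then find the smallest fraction of the variance that any data-independent averaging of this kind can leave. The infimum over targets, proposals and square-integrable integrands is (n+1)/(2n) for the cyclic shifts. For all orders it is $\{\prod_{i\le n}(1+i^{-2})-1\}/n\sim 2.676/n$. At acceptance rate α the fraction left is also at least α/2, and the constant 1/2 cannot be increased.

*Key words and phrases:* Control variates, Hoeffding decomposition, independence sampler, random permutations, records, symmetry.

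## 1. Introduction

Consider a target distribution Π and a proposal distribution Q with $\Pi\ll Q$, and put $w=d\Pi/dQ$. The Independent Metropolis-Hastings (IMH) algorithm is driven by i.i.d. pairs $Z_i=(U_i,Y_i)$ with law $\mathcal U(0,1)\otimes Q$, independent of $X_0$. Call $S_i=w(Y_i)/U_i$ the *threshold* of the i-th pair. The chain is then $X_i=F_i(X_{i-1})$, where

$$F_i(x)=\begin{cases}Y_i&\text{if } w(x)\le S_i,\\ x&\text{otherwise,}\end{cases}\tag{1.1}$$

and $\Pi(f)$ is estimated by $\hat\mu_0=n^{-1}\sum_{t=1}^nf(X_t)$.

For a permutation σ of $\{1,\dots,n\}$, let $\tilde\mu(\sigma)$ be the same estimator computed from $X_0,Z_{\sigma(1)},\dots,Z_{\sigma(n)}$. For a fixed distribution ν on permutations, put $\tilde\mu_\nu=\sum_\sigma\nu(\sigma)\tilde\mu(\sigma)$. Atchadé and Perron (2005, Section 3.1) introduced these estimators, which have the mean of $\hat\mu_0$ and no larger variance. The best of them is the uniform average $\tilde\mu_{\rm all}$ over all permutations. They reported finding no useful simplification of its n! terms, and worked with the average $\tilde\mu_{\rm cyc}$ over the n cyclic shifts. This leaves two questions. Can $\tilde\mu_{\rm all}$ be computed? How much variance can these estimators remove?

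Our first result is a formula for $\tilde\mu_{\rm all}$ that costs about as much as sorting the thresholds. Our main result answers the second question for every n and every ν, when $X_0\sim\Pi$. In particular,

$$\inf_{\Pi,Q,f}\frac{\mathbb V{\rm ar}(\tilde\mu_{\rm cyc})}{\mathbb V{\rm ar}(\hat\mu_0)}=\frac{n+1}{2n},\qquad \inf_{\Pi,Q,f}\frac{\mathbb V{\rm ar}(\tilde\mu_{\rm all})}{\mathbb V{\rm ar}(\hat\mu_0)}=\frac1n\Big\{\prod_{i=1}^n\Big(1+\frac1{i^2}\Big)-1\Big\}.$$

Thus cyclic shifts never halve the variance. One family of examples approaches both infima, so the full average can beat the cyclic one by a factor of order n. We also determine, within a factor of three, the best ratio attainable at a given n and a given acceptance rate.

The closest earlier lower bound is Theorem 3.1 of Atchadé and Perron (2005). It says that conditioning on a statistic that determines the unordered proposals leaves an asymptotic variance at least that of importance sampling. It says nothing about fixed n, and it can be an arbitrarily small fraction of the variance of $\hat\mu_0$ even at a high acceptance rate.

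Conditioning on the unordered proposals goes back to Perron (1999). Jacob, Robert and Smith (2011) also regarded the full set of permutations as ideal but too large. They compared cyclic, random and reversed orders by simulation, with fresh uniforms in each run, and found the cyclic ones the weakest of the three. Shin, Pang and Jun (2026) showed that the last state of a chain started from Q has the law of the proposal with the largest threshold. Their result concerns a single state, whereas we need the joint law of states from differently ordered runs.

Throughout, each uniform stays attached to its proposal. Our bounds on variance ratios do not apply when the uniforms are redrawn or integrated out, as in Casella and Robert (1996) or Douc and Robert (2011).

Section 2 treats the full average. Section 3 gives the lower bounds and the examples that match them. The proofs are collected in Section 4.

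## 2. Variance Reduction with All Permutations

### 2.1. An exact formula

Give the pairs the *labels* $1,\dots,n$ in decreasing order of threshold, breaking ties at random. Let $s_j$ and $Y_{[j]}$ be the threshold and the proposal with label j, and put $Y_{[0]}=X_0$. For $0\le i\le n$, define

$$r_i=\#\{1\le j\le n: s_j\ge w(Y_{[i]})\}.$$

Since a threshold is at least the weight of its own proposal, $r_i\ge i$. Neither the labels nor the $r_i$ depend on the normalizing constant of w.

**Theorem 2.1.** *Let $c_0=1$ and*

$$c_{j+1}=c_j-\frac1{j+1}\sum_{i:\,r_i=j}c_i,\qquad 0\le j<n.\tag{2.1}$$

*For every starting point and every realization of the pairs,*

$$\tilde\mu_{\rm all}=\frac{n+1}n\sum_{i=0}^n\frac{c_i}{r_i+1}f(Y_{[i]})-\frac{f(X_0)}n.\tag{2.2}$$

*Given the values of w and f, this takes O(n log n) comparisons and O(n) arithmetic operations.*

**Proof.** In Section 4.

For example, take n = 3, thresholds 6, 5, 2, proposal weights 1, 4, 1, and $w(X_0)=1$. Then $r=(3,3,2,3)$ and $c=(1,1,1,2/3)$. The three proposals receive the weights 1/3, 4/9 and 2/9, as an enumeration of the six orders confirms.

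### 2.2. A guaranteed gain

From now on $X_0\sim\Pi$. A *problem* is a triple $(\Pi,Q,f)$ with $\Pi\ll Q$ and $0<{\rm Var}_\Pi(f)<\infty$. Write $\gamma_t=\mathbb C{\rm ov}(f(X_0),f(X_t))$. These covariances are nonnegative, and

$$n\mathbb V{\rm ar}(\hat\mu_0)=\gamma_0+2\sum_{t=1}^n\Big(1-\frac tn\Big)\gamma_t .$$

**Theorem 2.2.** *For every problem and every n,*

$$n\mathbb V{\rm ar}(\tilde\mu_{\rm all})\le\gamma_0+\Big(1-\frac1n\Big)\sum_{t=1}^n\gamma_t .$$

*Equality holds if w is Π-almost surely constant.*

**Proof.** In Section 4.

When $\sum_t\gamma_t<\infty$, the full average therefore removes at least half of the asymptotic variance that is due to autocorrelation.

## 3. Limits of Variance Reduction via Symmetry

### 3.1. The best possible gain

Let $R(\nu)=\mathbb V{\rm ar}(\tilde\mu_\nu)/\mathbb V{\rm ar}(\hat\mu_0)$, and let $R_*(\nu)$ be its infimum over all problems. The estimator $\tilde\mu_{\rm all}$ is an average of permuted copies of $\tilde\mu_\nu$, so Jensen's inequality gives $R(\nu)\ge R({\rm all})$.

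The value of $R_*(\nu)$ is determined by records. Let $V_1,\dots,V_n$ be independent uniforms, fix $\lambda\in[0,1]$, and call the index i *marked* if $V_i>\lambda$. Read the indices $\sigma(t),\sigma(t-1),\dots,\sigma(1)$ in that order. The *trace* $\tau(\sigma,t)$ lists the marked indices whose V-value exceeds all those read earlier. Define the polynomials

$$C_\nu(\lambda)=\sum_{\sigma,\sigma'}\nu(\sigma)\nu(\sigma')\sum_{t,t'=1}^n\mathbb P\{\tau(\sigma,t)=\tau(\sigma',t')\},\qquad D(\lambda)=\sum_{t,t'=1}^n\lambda^{|t-t'|}.$$

**Theorem 3.1.** *For every n and every ν,*

$$R_*(\nu)=\min_{0\le\lambda\le1}\frac{C_\nu(\lambda)}{D(\lambda)}.$$

*The infimum is unchanged if Π and Q are restricted to exponential distributions and f to indicators of half-lines.*

**Proof.** In Section 4.

For the two estimators of main interest the minimum is at λ = 0. Put $P_k=\prod_{i=1}^k(1+i^{-2})$, with $P_0=1$, and $\kappa_n=(P_n-1)/n$. By Euler's product, $n\kappa_n$ increases to $\sinh(\pi)/\pi-1=2.676\ldots$

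**Theorem 3.2.** *For every n,*

(i) $R_*({\rm cyc})=(n+1)/(2n)$;

(ii) $R_*({\rm all})=\kappa_n$.

**Proof.** In Section 4.

Table 1. Supremum of the improvement 1 − R over all problems, in percent.

| n | 2 | 5 | 10 | 25 | 100 |
|---|---|---|---|---|---|
| Cyclic shifts | 25.0 | 40.0 | 45.0 | 48.0 | 49.5 |
| All permutations | 25.0 | 58.6 | 76.6 | 89.9 | 97.4 |

### 3.2. The role of the acceptance rate

Let $\alpha=\mathbb P(w(X_0)\le S_1)$ be the stationary acceptance rate.

**Theorem 3.3.**

(i) *For every problem, every n and every ν, $R(\nu)\ge\max(\alpha/2,\kappa_n)$.*

(ii) *For every n, $p\in(0,1)$ and δ > 0, there is a problem with $\alpha\in[p,p+\delta]$ and $R({\rm all})\le p+\kappa_n+\delta$.*

(iii) *For every $p\in(0,1)$ and δ > 0, there is a problem on four points with $\alpha\in[p,p+\delta]$ and $\lim_{n\to\infty}R({\rm all})\le p/2+\delta$.*

**Proof.** In Section 4.

Since $p+\kappa_n\le3\max(p/2,\kappa_n)$, the bound in (i) is sharp within a factor of three for all sample sizes and acceptance rates.

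The calculation behind (i) also limits the other method of Atchadé and Perron, a control variate built from the proposals. We allow it to depend on time and on the uniforms as well.

**Proposition 3.1.** *For every problem, every n and all square-integrable $h_1,\dots,h_n$,*

$$n\mathbb V{\rm ar}\Big(\hat\mu_0-\frac1n\sum_{i=1}^nh_i(U_i,Y_i)\Big)\ge\frac12\big\{n\mathbb V{\rm ar}(\hat\mu_0)-\gamma_0\big\}.$$

**Proof.** In Section 4.

**Remark 3.1.** For a single function of the proposals alone, the limiting form of Proposition 3.1 already follows from Corollary 2.2 of Atchadé and Perron (2005) and Proposition 2 of Deligiannidis and Lee (2018). Control variates that use the current state, such as those of Liu, Dellaportas and Titsias (2024), are not covered.

### 3.3. An example: the tail of an exponential distribution

For $0\le p<1$, $0<\theta<1$ and $z>0$, take

$$\Pi={\rm Exp}(1),\qquad Q=p\,{\rm Exp}(1)+(1-p)\,{\rm Exp}(\theta),\qquad f=\mathbf 1_{(z,\infty)},\tag{3.1}$$

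where θ is a rate. This is a small tail probability estimated with an overdispersed proposal.

Let p = 0, $z=\theta^{-2}$ and θ → 0, with n fixed. By Lemma 4.2 below, R(cyc) and R(all) both tend to their infima, so

$$\frac{\mathbb V{\rm ar}(\tilde\mu_{\rm cyc})}{\mathbb V{\rm ar}(\tilde\mu_{\rm all})}\longrightarrow\frac{n+1}{2(P_n-1)}>\frac{n+1}{5.36}.$$

By Theorem 3.2 (ii), no problem makes this ratio larger than $n/(P_n-1)$.

Now fix p > 0 and θ, and let z → ∞. The acceptance rate is at least p. The importance sampling variance $\Pi(w\{f-\Pi(f)\}^2)$ is at most $w(z)e^{-z}+e^{-2z}/p$, which is $o(\gamma_0)$. The earlier lower bound thus leaves room for an unlimited gain. Theorem 3.3 shows that symmetry alone gains at most a factor 2/p.

## 4. Proofs of the Results

**Proof of Theorem 2.1.** We treat $Y_{[0]},\dots,Y_{[n]}$ as distinct points, making copies if some coincide. The maps (1.1) satisfy

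$$F_k\circ F_j=F_k\quad\text{whenever }S_j\le S_k.\tag{4.1}$$

Indeed, if $w(x)>S_j$ then $F_j(x)=x$. Otherwise both $w(x)$ and $w(Y_j)$ are at most $S_k$, and both sides send x to $Y_k$.

Generate a uniform order by the usual insertion scheme. Start from the list (0) and, for $j=1,\dots,n$, insert label j immediately after a uniformly chosen one of $0,\dots,j-1$. At each stage run the chain along the current list, and attach to each label the state reached just after it is processed. Label 0 carries $X_0$. By (4.1), inserting j does not change the state attached to any earlier label.

Let $M_j(i)$ be the expected number of labels among $0,\dots,j$ that carry $Y_{[i]}$, and define $c_i=M_i(i)$, so that $c_0=1$. If j is inserted after a label carrying $Y_{[i]}$, it is accepted when $j\le r_i$, and it inherits $Y_{[i]}$ otherwise. Hence $M_j(i)=c_i$ for $i\le j\le r_i$, and $M_j(i)=(1+1/j)M_{j-1}(i)$ for $j>r_i$. It follows that

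$$M_n(i)=c_i\,\frac{n+1}{r_i+1},\qquad jc_j=\sum_{i:\,i<j\le r_i}c_i .$$

Subtracting the second identity at j from the one at j + 1 gives (2.1). The first gives (2.2) once the contribution of label 0 is removed.

Sorting and binary search give the labels and the $r_i$. Each $c_i$ enters at most one of the sums in (2.1), and it is known by then because $r_i\ge i$. ∎

In the remaining proofs we center f, so that $\Pi(f)=0$. Norms and inner products are those of $L^2(\Pi)$, and K is the transition operator. Put $G(s)=\Pi(w\le s)$ and $\Pi_s=\Pi(\,\cdot\mid w\le s)$, with $\Pi_\infty=\Pi$.

Given $Y_1=y$ with $w(y)>0$, the threshold has density $w(y)s^{-2}$ on $s\ge w(y)$. So on $\{S_1>0\}$ the pair $(S_1,Y_1)$ has law $s^{-2}\mathbf 1\{w(y)\le s\}\,ds\,\Pi(dy)$. Therefore

$$\text{given }S_1=s>0,\qquad Y_1\sim\Pi_s.\tag{4.2}$$

This fact appears in Shin, Pang and Jun (2026, Proposition 1). The ratios w/U are also the priorities of Duffield, Lund and Thorup (2007).

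Let $E_sg$ equal g on $\{w>s\}$ and $\Pi_s(g)$ on $\{w\le s\}$, with $E_s=I$ if $G(s)=0$. These are orthogonal projections whose ranges decrease with s. By (4.2), $K=\mathbb E[E_{S_1}]$. Also $\alpha=\mathbb E\,G(S_1)$.

For $0\le k\le n$, let $\varphi_{\sigma,t}(k)$ be the last entry not exceeding k in the list

$$(0,\ \text{label of }\sigma(1),\ \dots,\ \text{label of }\sigma(t)).$$

For $\ell\le k$, define

$$N_\nu(\ell,k)=\sum_{\sigma,\sigma'}\nu(\sigma)\nu(\sigma')\sum_{t,t'=1}^n\mathbb P\big(\varphi_{\sigma,t}=\varphi_{\sigma',t'}\text{ on }\{\ell,\dots,k\}\big).$$

The labelling is a uniform permutation, independent of $(s_1,\dots,s_n)$. In particular $N_\nu$ does not depend on the problem.

When σ = σ′ and t < t′, agreement on $\{\ell,\dots,k\}$ means that no label at most k occurs at positions $t+1,\dots,t'$. For a point mass ν, the number $N_\nu(\ell,k)$ therefore does not depend on ℓ, and we call it $N_0(k)$.

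Knowing $\varphi_{\sigma,t}$ on $\{0,\dots,k\}$ is equivalent to knowing the successive minima met when the labels at most k are read backward from position t. So, with $B_\lambda\sim{\rm Bin}(n,1-\lambda)$ counting the marked indices,

$$C_\nu(\lambda)=\mathbb E\,N_\nu(0,B_\lambda),\qquad D(\lambda)=\mathbb E\,N_0(B_\lambda).\tag{4.3}$$

**Lemma 4.1.** *For each problem there is a finite positive measure m on [0,1] such that $\gamma_t=\int\lambda^t\,dm$ for all t and, for all n and ν,*

$$\int C_\nu(\lambda)\,dm\ \le\ n^2\mathbb V{\rm ar}(\tilde\mu_\nu)\ \le\ \int\mathbb E\,N_\nu(B_\lambda,B_\lambda)\,dm .$$

*In particular $n^2\mathbb V{\rm ar}(\hat\mu_0)=\int D\,dm$. The upper bound is an equality if w is Π-almost surely constant.*

The measure m is the spectral measure of f. The spectral theory of K is due to Liu (1996) and Smith and Tierney (1996). What the lemma adds is the comparison of different orders.

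**Proof.** *Step 1: a product representation.* Condition on the thresholds and the labels. Let q be the number of positive thresholds, and put $s_0=\infty$ and $s_{n+1}=0$. Pairs with threshold zero are never accepted. Define the bands

$$W_k=\{s_{k+1}<w\le s_k\},\qquad 0\le k\le q.$$

For independent $\xi_k\sim\Pi_{s_k}$, let $\Gamma_j(\xi_j,\dots,\xi_q)$ be the first $\xi_k$ with $k\ge j$ that lies in its own band $W_k$. It exists because $\xi_q\in W_q$ almost surely. Downward induction on j shows that $\Gamma_j$ has law $\Pi_{s_j}$.

By (4.2), we may therefore take independent $\xi^j_k\sim\Pi_{s_k}$, $0\le j\le k\le q$, and set $Y_{[j]}=\Gamma_j(\xi^j_j,\dots,\xi^j_q)$. We claim that the state of run σ at time t is

$$X^\sigma_t=\Gamma_0\big(\xi_0^{\varphi(0)},\dots,\xi_q^{\varphi(q)}\big),\qquad\varphi=\varphi_{\sigma,t}.\tag{4.4}$$

This holds at t = 0. Processing a label j > q changes neither side. Processing a label $j\le q$ replaces the arguments with $k\ge j$ by $\xi^j_k$, and there are two cases.

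- If some argument with k < j lies in its band, the current weight exceeds $s_j$. The proposal is rejected, and the right side of (4.4) is unchanged.
- Otherwise the current weight is at most $s_j$. The proposal is accepted, and both sides become $Y_{[j]}$.

This proves (4.4). In particular, every state has conditional law Π.

*Step 2: conditional covariances.* Write $f(\Gamma_0(\xi))=\sum_If_I(\xi_I)$ for the orthogonal Hoeffding decomposition over nonempty $I\subset\{0,\dots,q\}$ (Hoeffding (1948), Efron and Stein (1981)). Let $v_I$ be the variance of $f_I$, and let J be the set on which $\varphi_{\sigma,t}$ and $\varphi_{\sigma',t'}$ agree. By (4.4), the two states share the arguments in J and have independent arguments elsewhere. The conditional covariance of $f(X_t^\sigma)$ and $f(X_{t'}^{\sigma'})$ is therefore $\sum_{I\subset J}v_I$.

Put $\Psi(s)=\|E_sf\|^2$. The conditional expectation of $f(\Gamma_0)$ given $\xi_0,\dots,\xi_k$ is $(E_{s_{k+1}}f)(\Gamma_0)$. Hence

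$$\delta_k:=\sum_{I:\,\max I=k}v_I=\Psi(s_{k+1})-\Psi(s_k),\qquad 0\le k\le n,$$

where both sides vanish for k > q. Since all $v_I\ge0$,

$$\sum_k\delta_k\mathbf 1\big\{\{0,\dots,k\}\subset J\big\}\ \le\ \sum_{I\subset J}v_I\ \le\ \sum_k\delta_k\mathbf 1\{k\in J\}.\tag{4.5}$$

If w is Π-almost surely constant, then $\Gamma_0=\xi_q$ and the second inequality is an equality.

*Step 3: removing the conditioning.* With 0/0 = 0, we have

$$\Psi(s)=\Pi(f^2\mathbf 1_{\{w>s\}})+\Pi(f\mathbf 1_{\{w\le s\}})^2/G(s).$$

This function is right-continuous and nonincreasing, with $\Psi(0)=\gamma_0$ and $\Psi(\infty)=0$. Let $m_0$ be the measure on $(0,\infty)$ with $m_0((s,\infty))=\Psi(s)$, and let m be its image under $v\mapsto\mathbb P(S_1<v)$.

The event $s_{k+1}<v\le s_k$ says that exactly k thresholds are at least v. So $\mathbb E\,\delta_k=\int\mathbb P(B_\lambda=k)\,dm$. The set J depends only on the labelling, and is thus independent of the $\delta_k$. Taking expectations in (4.5) and summing gives the two bounds.

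For σ = σ′ and times 0 and t, the two ends of (4.5) coincide. Their expectation is $\int\lambda^t\,dm$, which gives the formula for $\gamma_t$. ∎

**Lemma 4.2.** *In example (3.1), $\alpha=1-(1-p)(1-\theta)/(1+\theta)$. Fix n, ν and p, and let θ → 0 with $\theta z\to y\in(0,\infty]$.*

(i) *If p = 0, then $R(\nu)\to C_\nu(e^{-y})/D(e^{-y})$.*

(ii) *If y = ∞, then $R(\nu)\to\mathbb E\,N_\nu(M,n)/n$, where $M\sim{\rm Bin}(n,p)$.*

**Proof.** Here $1/w(x)=p+(1-p)\theta e^{(1-\theta)x}$, so w decreases strictly to zero. Thus $\{w\le s\}=[x(s),\infty)$ with $x(s)=-\log G(s)$. For $x\ge0$,

$$\mathbb P(x(S_1)>x)=\mathbb P(S_1<w(x))=Q((x,\infty))-\frac{e^{-x}}{w(x)}=(1-p)(1-\theta)e^{-\theta x}.\tag{4.6}$$

This gives the stated value of $\alpha=\mathbb E\,e^{-x(S_1)}$.

Let $x_k=x(s_k)$, so that $0=x_0\le x_1\le\dots\le x_n$. Among $x_1,\dots,x_n$, let M be the number equal to zero and M′ the number not exceeding z. Put $\Delta_k=x_{k+1}-x_k$ for k < M′, and $\Delta_{M'}=z-x_{M'}$.

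The event $\Gamma_0>z$ is the intersection of the events $\xi_k\ge x_{k+1}$, k < M′, and $\xi_{M'}>z$. Given the thresholds, these are independent with probabilities $e^{-\Delta_k}$, whose product is $e^{-z}$. By (4.4), the values of f at two states with agreement set J have conditional correlation

$$\frac{\exp\big(-\sum_{k\le M',\,k\notin J}\Delta_k\big)-e^{-z}}{1-e^{-z}}\in[0,1].$$

We have $\Delta_k=0$ for k < M. By (4.6), $\theta x(S_1)$ converges in law to a mixture of an atom at zero and a standard exponential. Hence $\min_{M\le k\le M'}\Delta_k\to\infty$ in probability. The correlation therefore differs from $\mathbf 1\{\{M,\dots,M'\}\subset J\}$ by a bounded quantity that tends to zero in probability, and

$$n^2\mathbb V{\rm ar}(\tilde\mu_\nu)/\gamma_0-\mathbb E\,N_\nu(M,M')\to0.$$

The limit law of (M, M′) is that of $(0,B_{e^{-y}})$ in case (i), and that of $({\rm Bin}(n,p),n)$ in case (ii). Divide by the same limit for a point mass, using (4.3) and $N_0(n)=n$. ∎

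**Proof of Theorem 3.1.** By Lemma 4.1, $R(\nu)\ge\int C_\nu\,dm/\int D\,dm\ge\min_\lambda C_\nu/D$. By Lemma 4.2 (i), each value of $C_\nu/D$ on [0,1) is a limit of values of R(ν) in example (3.1) with p = 0. Continuity covers λ = 1. ∎

**Lemma 4.3.** *With $\eta_k=(n+1)/(k+1)$,*

$$N_{\rm all}(\ell,k)=(\ell+1)\frac{P_k}{P_\ell}\eta_k^2-2\eta_k+1,\qquad N_0(k)=\frac{2(n+1)(n+2)}{k+2}-2\eta_k-n .$$

**Proof.** In a uniform order, the labels $0,\dots,k$ cut the positions $0,\dots,n$ into k + 1 blocks, block j starting at label j. The lengths $H_0,\dots,H_k$ form a uniform composition of n + 1, independent of the relative order of those labels. Hence

$$\mathbb EH_j=\eta_k,\qquad \mathbb EH_j(H_j+1)=\frac{2(n+1)(n+2)}{(k+1)(k+2)}.$$

Position 0 is not counted, so $N_0(k)=\mathbb E(\sum_jH_j^2-2H_0+1)$. This is the second formula.

Now take two independent uniform orders. On block j the restriction of φ to $\{\ell,\dots,k\}$ does not vary, and $\varphi(k)=j$. Let $a_k$ be the expected number of $j\le k$ for which this restriction is the same in both orders. Removing the pairs that involve position 0 gives $N_{\rm all}(\ell,k)=a_k\eta_k^2-2\eta_k+1$.

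Clearly $a_\ell=\ell+1$. When we pass from k − 1 to k, the status of each j < k is unchanged. The new block k agrees exactly when k is inserted after the same label i in both orders and block i agreed before. Each i is chosen in both orders with probability $k^{-2}$, independently of the earlier insertions. So $a_k=(1+k^{-2})a_{k-1}$. ∎

**Proof of Theorem 2.2.** Lemma 4.3 gives $N_{\rm all}(k,k)=(n-1)\eta_k+1$. Moreover

$$\mathbb E\,\eta_{B_\lambda}=(n+1)\int_0^1\{\lambda+(1-\lambda)u\}^n\,du=\sum_{t=0}^n\lambda^t.$$

The upper bound of Lemma 4.1 is therefore $n\gamma_0+(n-1)\sum_{t=1}^n\gamma_t$. The equality case comes from the same lemma. ∎

**Proof of Theorem 3.2.** (i) A cyclic shift and a time $t\ge1$ form an *arc* of the n-cycle, specified by its start and its length. So $n^2C_{\rm cyc}(\lambda)$ is the expected number of ordered pairs of arcs with equal traces. Put $\chi_0=1$ and $\chi_d=2$ for $d\ge1$, so that $D(\lambda)=\sum_{d=0}^{n-1}\chi_d(n-d)\lambda^d$.

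*Nonempty traces.* Equal nonempty traces begin with the same marked index. Going forward from that index, let e be the nearer end of the two arcs and e + d the farther one, where $0\le d<n$. The indices $e+1,\dots,e+d$ are then unmarked.

Fix e and d. That event has probability $\lambda^d$, and there are $\chi_d$ ways to assign the two ends to the two arcs. Read the other r = n − d indices backward from e. The arc ending at e + d covers the first t′ of them, and each $t'\in\{1,\dots,r\}$ arises from one length. The arc ending at e covers the first t of them. Each t < r arises from one length, and t = r arises from d + 1 lengths.

Let $u=\max(t,t')$. The traces are equal and nonempty exactly when the largest of the first u values is marked and lies among the first $\min(t,t')$. This has probability $(1-\lambda^u)\min(t,t')/u$. Summing over the lengths gives

$$\sum_{u=1}^ru(1-\lambda^u)+d(1-\lambda^r)\frac{r+1}2=\frac{n(r+1)}2-\sum_{u=1}^ru\lambda^u-\frac{d(r+1)}2\lambda^r .$$

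Multiply by $\chi_d\lambda^d$, sum over e and d, and use $n(r+1)\ge(n+1)r$. The nonempty traces contribute at least

$$\frac{n(n+1)}2D(\lambda)-n\sum_{\ell=1}^n\ell^2\lambda^\ell-n\lambda^n\sum_{d=1}^{n-1}d(n-d+1).\tag{4.7}$$

*Empty traces.* Two arcs whose union has ℓ points both have empty traces with probability $\lambda^\ell$. For ℓ < n, count only the pairs in which one arc has length ℓ and contains the other. There are $n\{\ell(\ell+1)-1\}\ge n\ell^2$ of these.

For ℓ = n, there are $n^2(2n-1)$ pairs in which some arc has length n. For given lengths t, t′ < n, there are $n(t+t'-n+1)_+$ pairs that cover the cycle. The total is

$$n\Big\{n(2n-1)+\sum_{d=1}^{n-1}d(n-d)\Big\}\ \ge\ n\Big\{n^2+\sum_{d=1}^{n-1}d(n-d+1)\Big\}.$$

The empty traces thus make up for both negative terms in (4.7), and $C_{\rm cyc}\ge\frac{n+1}{2n}D$ on [0,1]. At λ = 0 only nonempty traces with d = 0 occur, and equality holds. Theorem 3.1 now gives (i).

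(ii) Write $N(k)=N_{\rm all}(0,k)$. We have $N(n)=P_n-1=\kappa_nN_0(n)$, so $C_{\rm all}(0)/D(0)=\kappa_n$. By (4.3) and Theorem 3.1, it suffices to show that $N(k)-\kappa_nN_0(k)$ is nonincreasing in k.

With $u_k=2(n+1)/\{k(k+1)\}$, Lemma 4.3 gives, for $1\le k\le n$,

$$N(k-1)-N(k)=u_k\Big\{\frac{(n+1)P_{k-1}}{k+1}-1\Big\},\qquad N_0(k-1)-N_0(k)=u_k\Big\{\frac{k(n+2)}{k+2}-1\Big\}.$$

Note that $\kappa_n$ is the mean of the first n terms of the decreasing sequence $P_{j-1}/j^2$. So it decreases with n and is at most 1.

For k = 1 the two braces equal (n − 1)/2 and (n − 1)/3, and the claim holds.

For $k\ge2$ the sequence $P_{k-1}/(k+1)$ decreases, because $(1+k^{-2})(k+1)\le k+2$. The first brace is therefore at least its value at k = n, which is $P_{n-1}-1=(n-1)\kappa_{n-1}\ge(n-1)\kappa_n$. The second brace is at most n − 1. ∎

The next lemma extends the covariance calculation in Theorem 2.1 of Atchadé and Perron (2005) by keeping the uniform in the conditioning.

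**Lemma 4.4.** *For $g\in L^2(\Pi)$, let $T_g(Z_1)=\mathbb E[g(X_1)\mid Z_1]-\Pi(g)$. Then*

$$\alpha\langle g,(I-K)g\rangle\le\mathbb E\,T_g(Z_1)^2\le\langle g,(I-K)g\rangle .$$

*Moreover, $\mathbb E[n\hat\mu_0\mid Z_i]=T_{g_i}(Z_i)$ with $g_i=\sum_{t=0}^{n-i}K^tf$.*

**Proof.** By (1.1), $T_g(Z_1)=G(S_1)\{g(Y_1)-\Pi_{S_1}(g)\}$, read as zero when $S_1=0$. Put

$$e(s)=\|g-E_sg\|^2=G(s){\rm Var}_{\Pi_s}(g).$$

Then $\mathbb E\,T_g(Z_1)^2=\mathbb E[G(S_1)e(S_1)]$ by (4.2), and $\mathbb E\,e(S_1)=\langle g,(I-K)g\rangle$. The upper bound follows from $G\le1$. The lower bound is Chebyshev's association inequality for the nondecreasing functions G and e.

For the last statement, the states before time i have law Π and are independent of $Z_i$. For $t\ge i$, the Markov property replaces $f(X_t)$ by $K^{t-i}f(X_i)$. ∎

Put $A(\lambda)=\sum_{t=0}^n(1-t/n)\lambda^t$ and $L(\lambda)=\sum_{t=1}^n\lambda^t$. On [0,1],

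$$D=n(2A-1),\qquad n(1-\lambda)A=n-L,\qquad A-L=1-\sum_{t=1}^n\frac tn\lambda^t\le1-\frac Ln.\tag{4.8}$$

**Proof of Theorem 3.3.** (i) In view of Theorem 3.2 (ii), it remains to show that $R({\rm all})\ge\alpha/2$. Averaging Lemma 4.4 over the position of $Z_i$ gives $\mathbb E[n\tilde\mu_{\rm all}\mid Z_i]=T_{A(K)f}(Z_i)$. Also $\mathbb E[n\tilde\mu_{\rm all}\mid X_0]=L(K)f(X_0)$. These n + 1 projections are orthogonal, and K is self-adjoint. So Lemma 4.4 and (4.8) give

$$n^2\mathbb V{\rm ar}(\tilde\mu_{\rm all})\ge\int\{L^2+\alpha n(1-\lambda)A^2\}\,dm\ge\alpha\int\{nA-L(A-L)\}\,dm .$$

By (4.8) again, $L(A-L)\le L(1-L/n)\le n/4$. The last integrand is therefore at least D/2.

(ii) Use example (3.1) with $z=\theta^{-2}$ and θ → 0. Then α decreases to p. By Lemmas 4.2 and 4.3,

$$R({\rm all})\to\frac1n\,\mathbb E\Big[(M+1)\frac{P_n}{P_M}-1\Big],\qquad M\sim{\rm Bin}(n,p).$$

We claim that $(M+1)P_n/P_M\le M+P_n$. This is clear for M = 0 and M = 1. For $M\ge2$ we have

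$$\frac{P_n}{P_M}\le\prod_{i>M}\frac{i^2}{i^2-1}=\frac{M+1}M,\qquad\frac{(M+1)^2}M\le M+\frac52\le M+P_n .$$

The limit is therefore at most $p+\kappa_n$.

(iii) On {1, 2, 3, 4}, with ε small and $\beta=p+\varepsilon$, take

$$\Pi=\Big(p,\frac\varepsilon2,\frac\varepsilon2,1-\beta\Big),\qquad Q=\Big(1-2\varepsilon^2,\frac{\varepsilon^2}2,\frac{\varepsilon^2}2,\varepsilon^2\Big),\qquad f=(0,1,-1,0).$$

Then $w(1)<w(2)=w(3)=1/\varepsilon<w(4)$. Put

$$a=\mathbb P(S_1\ge w(2))=p\varepsilon+2\varepsilon^2,\qquad b=\mathbb P(S_1\ge w(4))=\frac{\varepsilon^2}{1-\beta}.$$

We have $p\le\alpha\le p+a$. Since $Kf=(1-a)f$, we also have $n\mathbb V{\rm ar}(\hat\mu_0)\to\varepsilon(2-a)/a$.

Let $k_1$ and $k_2$ be the numbers of thresholds that are at least $w(4)$ and $w(2)$, respectively. Let $\hat\beta$ be the proportion of $Y_{[0]},\dots,Y_{[k_1]}$ that differ from 4. By (2.1), $c_i=1$ for $i\le k_1$ and $c_i=\hat\beta$ for $k_1<i\le k_2$. Given all weights and thresholds, the nonzero values $f(Y_{[i]})$ are independent fair signs. So (2.2) gives

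$$n\mathbb V{\rm ar}(\tilde\mu_{\rm all})=\mathbb E\Big[\frac1n\sum_{i:\,Y_{[i]}\in\{2,3\}}\big(c_i\eta_{k_2}-\mathbf 1_{\{i=0\}}\big)^2\Big].$$

By (4.2) and the law of large numbers, $\eta_{k_2}\to1/a$ and $\hat\beta\to\beta$. The sum has $nb\varepsilon+o(n)$ terms with $i\le k_1$, and $n(a-b)\varepsilon/\beta+o(n)$ terms with $k_1<i\le k_2$.

The quantity in square brackets is bounded uniformly in n on $\{k_2\ge na/2\}$. On the complement, which has exponentially small probability, it is $O(n^2)$. We may thus pass to the limit under the expectation, and

$$\lim_{n\to\infty}R({\rm all})=\frac{b+(a-b)\beta}{a(2-a)}.$$

As ε → 0 we have a → 0, b/a → 0 and β → p, so this tends to p/2. ∎

**Proof of Proposition 3.1.** The best approximation of $n\hat\mu_0$ by a sum $\sum_ih_i(Z_i)$ is $\sum_iT_{g_i}(Z_i)$. By Lemma 4.4, its variance is at most

$$\int\sum_{i=1}^n(1-\lambda)\Big(\sum_{t=0}^{n-i}\lambda^t\Big)^2dm\le\int\sum_{i=1}^n\sum_{t=0}^{n-i}\lambda^t\,dm=\int nA\,dm .$$

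The residual variance is therefore at least

$$\int(D-nA)\,dm=\frac12\int(D-n)\,dm=\frac12\{n^2\mathbb V{\rm ar}(\hat\mu_0)-n\gamma_0\}.$$

Dividing by n gives the result. ∎

## References

Atchadé, Y. F. and Perron, F. (2005). Improving on the independent Metropolis-Hastings algorithm. *Statist. Sinica* **15**, 3-18.

Casella, G. and Robert, C. P. (1996). Rao-Blackwellisation of sampling schemes. *Biometrika* **83**, 81-94.

Deligiannidis, G. and Lee, A. (2018). Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab.* **28**, 2309-2334.

Douc, R. and Robert, C. P. (2011). A vanilla Rao-Blackwellization of Metropolis-Hastings algorithms. *Ann. Statist.* **39**, 261-277.

Duffield, N., Lund, C. and Thorup, M. (2007). Priority sampling for estimation of arbitrary subset sums. *J. ACM* **54**, Article 32.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586-596.

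Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293-325.

Jacob, P., Robert, C. P. and Smith, M. H. (2011). Using parallel computation to improve independent Metropolis-Hastings based estimation. *J. Comput. Graph. Statist.* **20**, 616-635.

Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statist. Comput.* **6**, 113-119.

Liu, S., Dellaportas, P. and Titsias, M. K. (2024). Variance reduction for independent Metropolis. arXiv:2406.17699.

Perron, F. (1999). Beyond accept-reject sampling. *Biometrika* **86**, 803-813.

Shin, S., Pang, J. and Jun, K.-S. (2026). Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639.

Smith, R. L. and Tierney, L. (1996). Exact transition probabilities for the independence Metropolis sampler. Technical report.
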